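# OPTIMAL SEQUENTIAL DETECTION OF STAGGERED CHANGES IN MULTI-STREAM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ data streams are monitored and that each may change distribution at a time of its own. The total delay is the number of post-change observations that pass before the alarm. We determine its minimax value as the average run length $\gamma\to\infty$, with no restriction on $N$ or on the change-points, for any known pair of distributions with finite chi-square divergence $\chi^2$. When $N\ll\log\gamma$ the value is given by Lorden's formula. When $N\gg\log\gamma$ it is $\{2(1+\chi^2)N\log\gamma\}^{1/2}/\chi^2$, and a change that spreads exponentially is least favourable. In both domains the optimum is attained by a recursion that keeps one number per stream. We also show that if $\log\gamma\gg\log N$, a single maximum likelihood rule is optimal for every pattern of change-points, to first order and within one observation. It stops as soon as an information number of the pattern passes $[1+o(1)]\log\gamma$. Under a third moment condition, no rule has this last property when $\log\gamma=O(\log N)$.

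## 1. Introduction

Suppose that we observe $N$ data streams, the $n$th of which changes distribution at an unknown time $\nu_n\le\infty$. We want an early alarm while keeping the average run length at least $\gamma$. An epidemic or a spreading fault reaches different streams at different times, so we assume no relation between $\nu_1,\ldots,\nu_N$.

Mei [17] sums the CUSUM scores of the streams. His rule is recursive and allows unequal change-points, and he extends the optimality theory of Lorden [16] to it for fixed $N$. Propagating changes are studied, also for fixed $N$, in [13, 19, 25]. Liu, Zhang and Mei [15] shrink the scores before summing. They discuss the objection that such rules lose information, and leave open the theory for scores of Shiryaev–Roberts type.

Xie and Siegmund [24] propose mixture likelihood ratios for changes in a few streams. Chan [3] finds the optimal delay for a simultaneous normal mean shift when $N\to\infty$ and $\log\gamma\sim N^\zeta$. He also shows that a sum of transformed CUSUM scores is optimal in his logarithmic domain, provided that it is suitably tuned and early change-points are excluded. He examines staggered changes by simulation only. The later theory for large $N$ in [5, 6, 9] likewise assumes a common change-point. See [7] for a survey.

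Related ideas appear in information theory. Chen and Wang [4] express error exponents through mixtures when sensors of finitely many types are unlabelled. Square-root laws, arising from a quadratic expansion of relative entropy, are known in covert communication [1, 22].

We give here an optimality theory for arbitrarily staggered changes and general distributions. Section 2 states the minimax total delay, uniformly in $N$. Section 3 constructs a recursive rule that attains it when $N\ll\log\gamma$ and when $N\gg\log\gamma$. Section 4 finds the optimal delay for each individual pattern of change-points, together with one rule that attains all of these delays. Sections 5–8 contain the proofs.

## 2. The minimum total delay

Let $X_{nt}$, $1\le n\le N$, $t\ge1$, be independent, with density $f$ for $t<\nu_n$ and density $g$ for $t\ge\nu_n$. The densities are known and distinct, $g$ vanishes where $f$ does, and
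$$r:=\int g^2/f=1+\chi^2<\infty .$$
Put
$$L_{nt}=\frac{g(X_{nt})}{f(X_{nt})},\qquad I=\int g\log\frac gf,\qquad \sigma=\frac{\sqrt r}{r-1},\qquad h=\log\gamma .$$
We write $P_{\boldsymbol\nu}$ for probability under $\boldsymbol\nu=(\nu_1,\ldots,\nu_N)$ and $P_\infty$ for probability under no change. Stopping rules may be randomized, and $\mathrm{ARL}(T)=E_\infty T$. Limits are taken as $\gamma\to\infty$, with $f,g$ fixed and $N=N(\gamma)\ge1$ arbitrary.

Let $\nu=\min_n\nu_n$. Call $(t-\nu_n+1)^+$ the *age* of stream $n$ at time $t$, and let $A_t$ be the sum of the ages. The worst-case total delay is
$$\mathcal D(T)=\sup_{\boldsymbol\nu:\,\nu<\infty}E_{\boldsymbol\nu}(A_{T-1}\mid T\ge\nu),\qquad A_{T-1}=\sum_{n=1}^N(T-\nu_n)^+ .$$
Conditioning events of probability zero are omitted from all suprema. For $N=1$ this is the criterion of Pollak [18]. For simultaneous changes, $I$ times the total delay is the usual information-weighted delay, see [7].

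Read one stream backwards from the present, and let $L_1,L_2,\ldots$ be its likelihood ratios. Put $\Lambda_a=L_1\cdots L_a$ and $\Lambda_0=1$, and let $E_0$ denote expectation when all observations have density $f$. For a finitely supported distribution $F$ on $\{0,1,\ldots\}$, define
$$M_F=\sum_aF(a)\Lambda_a,\qquad K(F)=E_0(M_F\log M_F),\qquad d(F)=\sum_aaF(a).$$
Thus $M_F$ is the likelihood ratio of a stream whose age is drawn from $F$. We denote the law of that stream by $Q_F$. Let
$$\Delta(x)=\sup\{d(F):K(F)\le x\}.$$

**Theorem 1.** *For every choice of $N=N(\gamma)$,*
$$\inf_{\mathrm{ARL}(T)\ge\gamma}\mathcal D(T)\sim N\Delta(h/N).\tag{2.1}$$
*Moreover $\Delta(x)\sim x/I$ as $x\to\infty$, and $\Delta(x)\sim\sigma\sqrt{2x}$ as $x\to0$. Hence the minimax total delay is asymptotic to*

(a) *$h/I$ if $N=o(h)$,*

(b) *$\sigma\sqrt{2Nh}$ if $h=o(N)$.*

The constant in (b) can be understood as follows. With $\bar F_j=\sum_{a\ge j}F(a)$, we have the orthogonal expansion
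$$M_F-1=\sum_{j\ge1}\bar F_j(\Lambda_j-\Lambda_{j-1}),\qquad E_0(M_F-1)^2=(r-1)\sum_{j\ge1}r^{j-1}\bar F_j^2 .\tag{2.2}$$
Since $d(F)=\sum_j\bar F_j$, the Cauchy–Schwarz inequality gives $d(F)^2\le\sigma^2E_0(M_F-1)^2$. Equality is approached when $\bar F_j\propto r^{-j}$, and for small perturbations $K(F)$ is about half the variance in (2.2). So the hardest change is one in which the number of affected streams is multiplied by $r$ at each step.

For a normal mean shift of size $\mu$ we have $r=e^{\mu^2}$ and $\sigma^{-1}=2\sinh(\mu^2/2)$. With $\mu=1$, $N=10^4$ and $\gamma=5000$, the expression in (b) is about 396, whereas $h/I$ is about 17.

## 3. Optimal detection using a recursive score

The total delay grows by one with each post-change observation, whichever stream it belongs to. We therefore look for a score that gains the same amount from each such observation, whatever its current value.

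Let $E_g$ denote expectation when $L$ is the likelihood ratio of an observation from $g$. For $0<\alpha\le\frac12$ and $z\ge 0$, put
$$I_\alpha=-\alpha^{-1}\log E_gL^{-\alpha},\qquad \Psi(z)=\{E_g(1+zL)^{-\alpha}\}^{-1/\alpha}-1 .$$
Then $I_\alpha>0$, and $I_\alpha\uparrow I$ as $\alpha\downarrow0$. For $0<\lambda<I_\alpha$, define
$$Y_{nt}=G(Y_{n,t-1})L_{nt},\qquad G(y)=\Psi^{-1}\big(e^\lambda(1+y)-1\big).\tag{3.1}$$
Without $\Psi^{-1}$, this is Shiryaev's recursion for posterior odds [20]. The correction $\Psi^{-1}$ produces the identity
$$E_g\{1+G(y)L\}^{-\alpha}=e^{-\alpha\lambda}(1+y)^{-\alpha}.\tag{3.2}$$

Under $P_\infty$ the recursion has a stationary law $\Pi$ with finite mean $\bar y$, as shown in Section 6. In the spirit of Pollak's random start [18], draw the $Y_{n0}$ independently from $\Pi$. Define
$$T_R=\inf\Big\{t\ge1:\sum_{n=1}^N\log\frac{1+Y_{nt}}{1+\bar y}\ge h\Big\}.$$

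**Theorem 2.** *We have $\mathrm{ARL}(T_R)\ge\gamma$. With $\alpha=h^{-1/2}$, the following hold.*

(a) *If $N=o(h)$ and $\lambda=I_\alpha-(N/h)^{1/4}$, then $\mathcal D(T_R)\le[1+o(1)]h/I$.*

(b) *If $h=o(N)$ and $\lambda=\sigma^{-1}\sqrt{2h/N}$, then $\mathcal D(T_R)\le[1+o(1)]\sigma\sqrt{2Nh}$.*

REMARKS. 1. In these two domains, recursive computation costs nothing to first order in the minimax total delay, and no initial period has to be excluded. When $N\asymp h$, the bound (6.1) with fixed $\lambda$ gives the right order. We do not claim the right constant for $T_R$ there.

2\. Each summand of $T_R$ equals $\log[1+p_0(Y_{nt}/\bar y-1)]$, where $p_0=\bar y/(1+\bar y)$. This is the form of Chan's detectability score [3]. In case (b), $p_0\sim\{2h/(rN)\}^{1/2}$, which has the order he recommends.

3\. As $\lambda\to0$, the recursion for $Y/\lambda$ becomes $R_t=(1+R_{t-1})L_t/r$. This is the Shiryaev–Roberts recursion, discounted at the growth rate of the least favourable change.

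## 4. Optimal detection of every pattern

A *pattern* is a vector of lags $\tau\in\{0,1,\ldots,\infty\}^N$ with $\min_n\tau_n=0$. Let
$$D_\tau(T)=\sup E_{\boldsymbol\nu}(T-\nu+1\mid T\ge\nu),\qquad D_\tau^*=\inf_{\mathrm{ARL}(T)\ge\gamma}D_\tau(T),$$
where the supremum is over all $\boldsymbol\nu$ such that $(\nu_n-\nu)_n$ is a permutation of $\tau$. Thus $D^*_\tau$ is the best delay of a rule that is told the pattern, but not its starting time or the labels of the streams.

Let $F_k$ be the empirical distribution of the ages $(k-\tau_n)^+$, and put
$$J_k=NK(F_k),\qquad \kappa_\tau(x)=\min\{k\ge1:J_k\ge x\}.$$

We estimate the age distribution by nonparametric maximum likelihood [12]. Jiang and Zhang [11] use this approach for fixed-sample detection of normal mixtures. Let
$$\ell_t(F)=\sum_{n=1}^N\log\Big\{\sum_aF(a)\prod_{i=t-a+1}^tL_{ni}\Big\},$$
a concave function of $F$. As in Lai [14], we thin out the larger ages. Take
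$$k_1=\big\lceil\sqrt{h\log(eN)}\,\big\rceil,\qquad w=\lfloor h^{3/2}\rfloor,\qquad \mathcal K=\{0,\ldots,k_1\}\cup\{j^2:j^2\le w\},\qquad q=\#\mathcal K .$$
Define
$$T_M=\inf\{t\ge1:\max_F\ell_t(F)\ge b\},\qquad b=\frac{h+\log3+q\log(34h/q)}{1-2\sqrt{q/h}},$$
where the maximum is over distributions on $\mathcal K\cap[0,t]$. If
$$h/\log(eN)\to\infty,\tag{4.1}$$
then $\log(eN)\ll k_1\ll h$, $q=o(h)$ and $b\sim h$.

**Theorem 3.** *Assume (4.1). Then $\mathrm{ARL}(T_M)\ge\gamma$ for large $\gamma$. For each $0<\eta<1$, the following hold uniformly in $\tau$.*

(a) *$D^*_\tau\ge[1-o(1)]\kappa_\tau((1-\eta)h)$.*

(b) *$D_\tau(T_M)\le[1+o(1)]\kappa_\tau((1+\eta)h)$, and uniformly over $\boldsymbol\nu$ with pattern $\tau$,*
$$P_{\boldsymbol\nu}\{T_M-\nu+1\le\kappa_\tau((1+\eta)h)\mid T_M\ge\nu\}\to1.\tag{4.2}$$

(c) *$D_\tau(T_M)\le[1+o(1)]D^*_\tau+1$.*

(d) *$\mathcal D(T_M)\le[1+o(1)]N\Delta(h/N)$.*

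Condition (4.1) includes $\log\gamma\sim N^\zeta$ for every $\zeta>0$. Lags in $\{0,\infty\}$ give the simultaneous model of [3, Appendix B], at every level of sparsity. The pattern simulated in [3, Section 5] is $\tau_n=n-1$. For this pattern (7.2) below gives $J_k=Ik(k+1)/2+O(k\log(eN))$ when $k\le N$. Its optimal delay is therefore asymptotic to $\sqrt{2h/I}$ when $\log^2N\ll h\ll N^2$.

The next result shows that (4.1) is the exact condition for (4.2).

**Theorem 4.** *Suppose that $\int g^3/f^2<\infty$ and $h=O(\log N)$. There is $\eta>0$ such that, for any rules $T=T_\gamma$ with $\mathrm{ARL}(T)\ge\gamma$, one can find $\boldsymbol\nu=\boldsymbol\nu(\gamma)$, with pattern $\tau$, for which*
$$P_{\boldsymbol\nu}\{T-\nu+1\le\kappa_\tau((1+\eta)h)\mid T\ge\nu\}\to0 .$$

REMARK. Theorem 4 does not exclude the weaker property in Theorem 3(c) for smaller $\gamma$, and we leave that question open. We also do not treat unknown $g$, or change-points that depend on the observations.

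## 5. Proof of Theorem 1

Throughout, $C$ denotes a constant depending only on $f$ and $g$, and $\delta_a$ is the point mass at $a$. Since $E_0L\mathbf 1_{\{L>x\}}\ge E_0\mathbf 1_{\{L>x\}}$, the likelihood ratio is stochastically larger under $g$ than under $f$. Raising ages therefore raises the mean of any nondecreasing function of the likelihood ratios. We refer to this as *monotonicity*.

**Lemma 1.** (a) *$K$ is convex, and is nondecreasing in the stochastic order.*

(b) *$Id(F)-1-\log(1+d(F))\le K(F)\le Id(F)$.*

(c) *$K((1-\epsilon)F+\epsilon\delta_0)\ge c_\epsilon K(F)$ for all $F$, where $c_\epsilon\to1$ as $\epsilon\to0$.*

(d) *If $F$ is supported on $\{0,\ldots,k\}$, $k\ge1$, and $0\le\alpha\le\frac12$, then under $Q_F$,*
$$\mathrm{Var}(\log M_F)\le CkK(F),\qquad EM_F^{-\alpha}\le\exp\{-\alpha(1-C\alpha k)K(F)\}.$$

PROOF. (a) Convexity is that of $x\log x$. If $F'$ is stochastically larger than $F$, then Gibbs' inequality and monotonicity give $K(F')\ge E_{Q_{F'}}\log M_F\ge K(F)$.

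(b) The upper bound follows from convexity and $K(\delta_a)=Ia$. Since $M_F\ge F(a)\Lambda_a$, $K(F)$ is at least $Id(F)$ minus the entropy of $F$. Comparison with the geometric law bounds this entropy by $1+\log(1+d(F))$.

(c) We have $K(F)=E_0\phi(M_F-1)$, where $\phi(u)=(1+u)\log(1+u)-u$. The ratio $\phi(u)/u^2$ is positive, continuous and decreasing on $[-1,\infty)$, and is at most 1. Hence $\phi((1-\epsilon)u)/\phi(u)$ is at least $(1-\epsilon)^2$ for $u>0$, and tends to 1 uniformly on $[-1,0)$.

(d) We truncate, in the manner of Wong and Shen [23]. Write $M=M_F$. The quantity $(M+\sqrt M)\log^2M$ is at most $Ck\phi(M-1)$ when $M\le2r^{2k}$, and at most $Cr^{-k}(M-1)^2$ otherwise. By (2.2), $E_0(M-1)^2\le r^k\bar F_1^2$. The latest observation has density $f+\bar F_1(g-f)$, so Pinsker's inequality gives $\bar F_1^2\le CK(F)$. Thus
$$E_0\{(M+\sqrt M)\log^2M\}\le CkK(F).$$
Both claims follow, the second because $M^{-\alpha}\le1-\alpha\log M+\alpha^2(1+M^{-1/2})\log^2M$. $\square$

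By (a) and (b), $\Delta$ is finite, nondecreasing and concave, $\Delta(x)\ge x/I$, and $\Delta(x)\sim x/I$ as $x\to\infty$. Concavity gives
$$\Delta(ux)\le u\Delta(x),\qquad u\ge1.\tag{5.1}$$

The following reduction to a fixed-sample test is standard, see [14] and [3].

**Lemma 2.** *Let $\mathrm{ARL}(T)\ge\gamma$ and $k\ge1$. There are a time $s$ and a test $\psi$ of level $2k/\gamma$, based on the observations at times $s,\ldots,s+k-1$, such that*
$$P_{\boldsymbol\nu}\{T<s+k\mid T\ge s\}=E_{\boldsymbol\nu}\psi\quad\text{whenever }\nu\ge s .$$
*Against an alternative $\bar P$ with log likelihood ratio $\ell$, every test of this level has power at most*
$$2ke^{-\eta h}+\bar P\{\ell>(1-\eta)h\},\qquad\eta>0.\tag{5.2}$$

PROOF. Suppose that $P_\infty\{T<s+k\mid T\ge s\}>2k/\gamma$ whenever it is defined. Comparison with a geometric variable then gives $E_\infty T\le\gamma/2$, which is false. Choose $s$ at which the inequality fails. Let $\psi$ be the probability of $\{T<s+k\}$ given $\{T\ge s\}$ and the stated observations. The bound (5.2) is a change of measure. $\square$

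We now prove the lower bound. By passing to subsequences, assume that $h/N\to x\in[0,\infty]$. Fix a small $\eta>0$.

Case 1: $x=\infty$. Take $k=\lfloor(1-\eta)h/I\rfloor$, and let one stream change at time $s$. By the law of large numbers and (5.2) with $\eta/2$, the power of $\psi$ tends to zero. Hence $\mathcal D(T)\ge[1-o(1)]k$, while $N\Delta(h/N)\sim h/I$.

Case 2: $x<\infty$. Suppose that $F$ is supported on $\{0,\ldots,k\}$ with $k$ fixed, that $NK(F)\le(1-\eta)h$, and that $Nd(F)\to\infty$. Draw $a_1,\ldots,a_N$ independently from $F$. Set $\nu_n=s+k-a_n$ if $a_n\ge1$, and $\nu_n=\infty$ otherwise.

The log likelihood ratio has mean $NK(F)$, and variance $O(h)$ by Lemma 1(d). So the power of $\psi$ again tends to zero. By Chebyshev's inequality, $\sum_n a_n=[1+o_p(1)]Nd(F)$. Now $A_{T-1}\ge\sum_n a_n$ on $\{T\ge s+k\}$, and $A_{T-1}=0$ on $\{T<\nu\}$. Averaging over the ages,
$$\mathcal D(T)\ge E(A_{T-1}\mid T\ge s)\ge[1-o(1)]Nd(F).\tag{5.3}$$
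It remains to choose $F$.

(a) $x>0$. By (5.1), there is a fixed $F$ with $K(F)\le(1-2\eta)x$ and $d(F)\ge(1-3\eta)\Delta(x)$. Since $\Delta$ is continuous at $x$, (5.3) gives the lower bound in (2.1).

(b) $x=0$. Take $\bar F_j=\epsilon r^{-j}$ for $1\le j\le k$, and put $S_k=\sum_{j=1}^kr^{-j}$. By (2.2) and dominated convergence, as $\epsilon\to0$,
$$K(F)\sim\frac{\epsilon^2(r-1)S_k}{2r},\qquad d(F)=\epsilon S_k,\qquad\frac{d(F)^2}{2K(F)}\to\frac{rS_k}{r-1}.$$
The last limit tends to $\sigma^2$ as $k\to\infty$. Choose $\epsilon$ so that $NK(F)\sim(1-2\eta)h$, and then let $k\to\infty$ and $\eta\to0$. By (5.3), $\mathcal D(T)\ge[1-o(1)]\sigma\sqrt{2Nh}$. The same distributions show that $\liminf_{u\to0}\Delta(u)/\sqrt{2u}\ge\sigma$.

To finish we use Theorems 2 and 3, whose proofs do not use Theorem 1. Let $x_j\to0$. By Case 2(a), we can choose $N_j$ so large that $h_j=x_jN_j\to\infty$ and the minimax total delay is at least $(1-1/j)N_j\Delta(x_j)$. Theorem 2(b) then gives $\Delta(x_j)\le[1+o(1)]\sigma\sqrt{2x_j}$. Hence $\Delta(u)\sim\sigma\sqrt{2u}$ as $u\to0$.

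The upper bound in (2.1) now follows from Theorem 2(b) when $x=0$. When $x>0$, condition (4.1) holds, and it follows from Theorem 3(d). $\square$

## 6. Proof of Theorem 2

We use two classical facts. By Harris's inequality [8], a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. By Strassen's theorem [21], if random vectors satisfy $E\varphi(Y')\le E\varphi(Y)$ for all bounded nondecreasing $\varphi$, then they can be coupled so that $Y'\le Y$ coordinatewise.

The function $\Psi$ is concave by the reverse Minkowski inequality. Also $\Psi(0)=0$, $\Psi'(0)=r$, and $\Psi(z)/z\to e^{I_\alpha}$ as $z\to\infty$. Hence $G$ is increasing, $G(0)\le e^\lambda-1$, and $G$ has Lipschitz constant
$$\theta=e^{\lambda-I_\alpha}<1 .$$
Under $P_\infty$, the recursion started at zero increases in distribution, with mean at most $G(0)/(1-\theta)$. Its limit is the stationary law $\Pi$.

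Each $Y_{nt}$ is nondecreasing in the initial values and the likelihood ratios, and the indicator of $\{T_R\ge t\}$ is nonincreasing in them. By the inequalities of Harris and Markov,
$$P_\infty\{T_R=t\mid T_R\ge t\}\le P_\infty\Big\{\prod_n\frac{1+Y_{nt}}{1+\bar y}\ge\gamma\Big\}\le\gamma^{-1}.$$
Therefore $\mathrm{ARL}(T_R)\ge\gamma$.

For $Y,Y_1,\ldots,Y_N$ independent with law $\Pi$, put
$$V=\log(1+Y),\qquad c=\log(1+\bar y)-EV,\qquad z=E\Big(\sum_nY_n-N\bar y\Big)^+ .$$

**Lemma 3.** *If $\theta+\gamma^{-1}<1$, then*
$$\lambda\mathcal D(T_R)\le h+Nc+3\Big\{2\sqrt{NEV^2}+\frac z{(1-\theta)(1-\theta-\gamma^{-1})}+\frac1\alpha\Big\}.\tag{6.1}$$

PROOF. We first bound the effect of conditioning on no alarm. By Harris and Strassen, the scores at time $t$, conditioned on $T_R>t$, can be coupled below a vector with law $\Pi^N$. The expected sum of the differences is
$$e_t=N\bar y-E_\infty\Big(\sum_nY_{nt}\Bigm|T_R>t\Big)\ge0,\qquad e_0=0 .$$
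One further step with common pre-change observations multiplies this expectation by at most $\theta$. Let $Z=\sum_nY_{n,t+1}-N\bar y$, and split according to whether $T_R=t+1$. This gives
$$-\theta e_t\le E_\infty(Z\mid T_R>t)\le-(1-\gamma^{-1})e_{t+1}+E_\infty(Z^+\mid T_R>t).$$
The last term is at most $z$, by Harris's inequality. By induction, $e_t\le z/(1-\theta-\gamma^{-1})$ for all $t$.

Fix $\boldsymbol\nu$. At time $\nu-1$, couple the conditioned scores $Y'$ below stationary scores $Y$. Run both forward with the same observations, and let $V'_{nt}=\log(1+Y'_{nt})$ and $V_{nt}=\log(1+Y_{nt})$. For $t\ge\nu$, put $t_n=\min(t,\nu_n-1)$. Then
$$\sum_nV'_{nt}\ge U_t-\xi+W_t,$$
where
$$U_t=\sum_nV_{nt_n},\qquad\xi=\sum_n\sum_{i=\nu-1}^{\nu_n-1}(Y_{ni}-Y'_{ni}),\qquad W_t=\sum_n(V'_{nt}-V'_{nt_n}).$$

The variable $U_t$ is a sum of $N$ independent copies of $V\ge0$. Since $Ee^{-uV}\le\exp(-uEV+u^2EV^2/2)$ for $u\ge0$,
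$$P\{U_t<NEV-x\}\le e^{-x^2/(2NEV^2)}.$$
The variable $\xi$ does not depend on $t$, and $E\xi\le e_{\nu-1}/(1-\theta)$. By (3.2), $Ee^{-\alpha W_t}=e^{-\alpha\lambda A_t}$, so
$$P\{W_t<\lambda A_t-x\}\le e^{-\alpha x}.$$

For $x\ge0$, let $t$ be the first time at which $\lambda A_t>h+Nc+3x$. This time is nonrandom. If $\lambda A_{T_R-1}>h+Nc+3x$, then there is no alarm at $t$. Hence
$$P_{\boldsymbol\nu}\{\lambda A_{T_R-1}>h+Nc+3x\mid T_R\ge\nu\}\le e^{-x^2/(2NEV^2)}+P\{\xi>x\}+e^{-\alpha x}.$$
Integration over $x$ gives (6.1). $\square$

In case (a) of the theorem, $1-\theta\sim(N/h)^{1/4}\gg\gamma^{-1}$ and $\bar y=O((h/N)^{1/4})$. Since $c\le\bar y$, $EV^2\le\bar y$ and $z\le N\bar y$, the right side of (6.1) is $h+o(h)$. As $\lambda\to I$, this proves (a). For (b) we need the stationary law at small $\lambda$.

**Lemma 4.** *As $\lambda\to0$, uniformly in $0<\alpha\le\frac12$,*
$$c\sim\sigma^2\lambda^2/2,\qquad EV^2+EY^2\mathbf 1_{\{Y\le1\}}=O(\lambda^2),\qquad EY\mathbf 1_{\{Y>1\}}=o(\lambda^2).$$

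PROOF. For small $\lambda$, $\theta$ is bounded away from 1. We have $\Psi(u)\le ru$, and by the power mean inequality $\Psi$ is smallest at $\alpha=\frac12$. Consequently, uniformly in $\alpha$,
$$G(y)\ge\frac{\lambda+y}r,\qquad\frac{G(y)}{\lambda+y}\to\frac1r\quad\text{as }(\lambda,y)\to(0,0).\tag{6.2}$$
Let $R=\sum_{j\ge1}r^{-j}\Lambda_j$, the stationary solution of $R_t=(1+R_{t-1})L_t/r$. The series converges in $L^2$, and
$$ER=(r-1)^{-1},\qquad ER^2=r^{-1}E(1+R)^2,\qquad\mathrm{Var}\,R=\sigma^2.\tag{6.3}$$
By (6.2), driving both recursions with the same observations gives $Y\ge\lambda R$.

Let $\omega(y)=\min(y^2,y_0y)$, where $y_0>0$ is small and fixed. Then
$$E_0\,\omega(G(y)L)\le\min\{rG(y)^2,\ y_0G(y)\}.$$
Use (6.2) for $y\le y_0$, and $G(y)\le\theta y+C\lambda$ for $y>y_0$. We obtain constants $B_0,c_0>0$ such that, for small $\lambda$, the right side is at most $(1-c_0)\omega(y)$ whenever $y\ge B_0\lambda$. By stationarity, for fixed $B\ge B_0$ and small $\lambda$,
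$$c_0E\,\omega(Y)\mathbf 1_{\{Y>B\lambda\}}\le E\{rG(Y)^2-Y^2\}\mathbf 1_{\{Y\le B\lambda\}}.\tag{6.4}$$
In particular $E\omega(Y)=O(\lambda^2)$, which gives the second assertion.

Let $1/r<\rho<1$. By (6.2), $G(y)\le\rho(\lambda+y)$ on a fixed neighbourhood of zero. Outside it, $G$ is at most a constant multiple of $\omega$. Hence
$$\bar y=EG(Y)\le\rho(\lambda+\bar y)+O(\lambda^2).$$
Letting $\rho\downarrow1/r$, we find $\limsup\bar y/\lambda\le ER$. Since $Y\ge\lambda R$, it follows that $Y/\lambda\to R$ in $L^1$.

If $P\{R=B\}=0$, the right side of (6.4), divided by $\lambda^2$, tends to
$$E\{r^{-1}(1+R)^2-R^2\}\mathbf 1_{\{R\le B\}}.$$
By (6.3), this tends to zero as $B\to\infty$. Therefore
$$\lim_{B\to\infty}\limsup_{\lambda\to0}\lambda^{-2}E\,\omega(Y)\mathbf 1_{\{Y>B\lambda\}}=0,\tag{6.5}$$
which gives the third assertion.

Finally $c=E\varphi(Y)-\varphi(\bar y)$, where $\varphi(y)=y-\log(1+y)\le C\omega(y)$. By (6.5), $E\varphi(Y)\sim\lambda^2ER^2/2$. Also $\varphi(\bar y)\sim\lambda^2(ER)^2/2$, and the first assertion follows. $\square$

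In case (b), Lemma 4 gives $Nc\sim h$, $NEV^2=O(h)$ and
$$z\le(NEY^2\mathbf 1_{\{Y\le1\}})^{1/2}+NEY\mathbf 1_{\{Y>1\}}=o(h).$$
By (6.1), $\mathcal D(T_R)\le[2+o(1)]h/\lambda=[1+o(1)]\sigma\sqrt{2Nh}$. $\square$

## 7. Proof of Theorem 3

The threshold rests on a tail bound that does not involve $N$. Its proof combines the volume argument of Blum and Kalai [2] for universal portfolios with localization in Hellinger distance.

**Lemma 5.** *For all $t\ge1$, $b>0$ and $0<\epsilon<\frac12$,*
$$P_\infty\{\max_F\ell_t(F)\ge b\}\le3(34/\epsilon^2)^qe^{-(1-2\epsilon)b}.$$

PROOF. Write $\ell=\ell_t$, $b'=(1-\epsilon)b$ and $v=\epsilon^2/34$. Let $\mathcal S$ be the simplex of admissible $F$ with $F(0)\ge\epsilon$. Since $\ell$ is concave and $\ell(\delta_0)=0$, the event in question implies $\max_{\mathcal S}\ell\ge b'$.

The function $H(F)=E_0(\sqrt{M_F}-1)^2$ is convex and continuous, and vanishes at $\delta_0$. So $\mathcal C=\{F\in\mathcal S:NH(F)\le8b'\}$ is convex and has the same dimension as $\mathcal S$. Let $U$ be the uniform distribution on $\mathcal C$. For $F\in\mathcal C$,
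$$E_0M_F^{-1}=1+E_0\frac{(M_F-1)^2}{M_F}\le1+\frac{4H(F)}\epsilon,$$
and so $E_\infty e^{-\ell(F)}\le e^{32b'/\epsilon}$. By the inequalities of Jensen and Markov,
$$\int\ell\,dU\ge-33b'/\epsilon$$
except with probability $e^{-b'}$. Assume that this holds.

For $F\in\mathcal C$, the set $\mathcal C_F=(1-v)F+v\mathcal C$ lies in $\mathcal C$, and $U(\mathcal C_F)\ge v^q$. By concavity and Jensen's inequality, for $u>0$,
$$\int_{\mathcal C_F}e^{u\ell}\,dU\ge v^q\exp\{u(1-v)\ell(F)-33uvb'/\epsilon\}.$$
Note that $v+33v/\epsilon\le\epsilon$. There are two cases.

Case 1: $\ell\ge b'$ somewhere in $\mathcal C$. Then $\int e^\ell dU\ge v^qe^{(1-\epsilon)b'}$. The integral has mean 1, so this has probability at most $v^{-q}e^{-(1-\epsilon)b'}$.

Case 2: $\ell\ge b'$ somewhere in $\mathcal S\setminus\mathcal C$. The segment from $\delta_0$ to that point contains an $F$ with $NH(F)=8b'$ and $\ell(F)\ge0$. For $F'\in\mathcal C_F$, convexity of the squared Hellinger distance gives
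$$NE_0(\sqrt{M_{F'}}-\sqrt{M_F})^2\le32vb'\le2b'.$$
By the triangle inequality, $NH(F')\ge2b'$. Thus the integral of $e^{\ell/2}$ over $\mathcal C\cap\{NH\ge2b'\}$ is at least $v^qe^{-\epsilon b'}$. Its mean is at most $e^{-b'}$, because $E_\infty e^{\ell/2}=(1-H/2)^N$. The bound of Case 1 therefore applies again.

Adding the three probabilities proves the lemma. $\square$

With $\epsilon=\sqrt{q/h}$ and the stated $b$, the bound in Lemma 5 equals $1/\gamma$. Harris's inequality gives $\mathrm{ARL}(T_M)\ge\gamma$, as in Section 6.

Consider now ages $a_1,\ldots,a_N$ with empirical distribution $F$, and let $J=NK(F)$. Set aside any $m$ streams, and let $A^\circ$ be their total age. Let $F'$ be the empirical distribution of the other $N'=N-m$ ages. Terms involving $F'$ are omitted if $N'=0$. We have $M_F\ge(N'/N)M_{F'}$, $M_F\ge\Lambda_{a_n}/N$ and $N'\log(N'/N)\ge-m$. Hence, with $n$ indicating the stream,
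$$\ell_t(F)\ge\sum_{\text{others}}\log M_{F',n}+\sum_{\text{set aside}}\log\Lambda_{a_n,n}-m\log(eN).\tag{7.1}$$
Under these ages the left side has mean $J$. Together with the convexity of $K$, this gives
$$\tilde J-m\log(eN)\le J\le\tilde J,\qquad\tilde J:=N'K(F')+IA^\circ.\tag{7.2}$$

Setting aside one stream of lag zero shows that $J_k\ge Ik-\log(eN)$. So $\kappa_\tau(2h)=O(h)$ uniformly in $\tau$. From now on we set aside the streams of age greater than $k_1$, which we call *old*, and we call the others *young*. Then $m\log(eN)=o(A^\circ)$, and $J\sim\tilde J$ uniformly.

**Lemma 6.** *Let $0<\eta\le1$. There is $c_\eta>0$ such that the following holds for large $\gamma$. Suppose that $\max_na_n\le k\le w$ and $J\ge(1+\eta)h$. Then there is a distribution $\hat F$ on $\mathcal K\cap[0,k]$ such that, whenever $t\ge k$ and the true ages at $t$ are at least $a_1,\ldots,a_N$,*
$$P_{\boldsymbol\nu}\{\ell_t(\hat F)<b\}\le e^{-c_\eta J/k_1}.$$

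PROOF. By monotonicity, we may assume that the true ages are the $a_n$. Round each old age down to the nearest $a_n'\in\mathcal K$. Then $a_n'\ge a_n-2\sqrt{a_n}=[1-o(1)]a_n$. Let $\hat F$ be the empirical distribution after rounding.

Apply (7.1) to the rounded ages, and take $\alpha=\epsilon/k_1$ with $\epsilon$ small and fixed. By the arithmetic-geometric mean inequality and Lemma 1(d),
$$\prod_{\text{young}}EM_{F',n}^{-\alpha}\le(E_{Q_{F'}}M_{F'}^{-\alpha})^{N'}\le e^{-\alpha(1-C\epsilon)N'K(F')}.$$
An old stream contributes the factor $e^{-\alpha I_\alpha a_n'}$, and $I_\alpha\to I$. Markov's inequality gives
$$P_{\boldsymbol\nu}\{\ell_t(\hat F)<b\}\le\exp\big(\alpha\{b-[1-C\epsilon-o(1)]\tilde J\}\big).$$
Since $b\le[1+o(1)]\tilde J/(1+\eta)$ and $\tilde J\ge J$, a small $\epsilon$ proves the lemma. $\square$

*Proof of* (a). Let $k=\kappa_\tau((1-\eta)h)-1$. The claim is trivial if $k=0$. Otherwise take $s$ and $\psi$ from Lemma 2, and start the pattern at $s$. Assign the old ages at time $s+k-1$ to fixed streams, and permute the young ones at random. It suffices to show that the most powerful test of level $2k/\gamma$ against this alternative has power tending to zero.

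The likelihood ratio is nondecreasing in the $L_{nt}$ and symmetric in the young streams. The Neyman–Pearson test can be taken to share these properties. Its power is then symmetric and nondecreasing in the young ages. We use this to compare the young ages with independent ones, a step that is not needed if $N'=0$.

Fix $0<\epsilon<1$. Define $F^+$ by $\bar F_j^+=\min\{1,(1+\epsilon)\bar F'_j\}$, and let
$$F^*=(1-p)F^++p\,\delta_{\min(k,k_1)},\qquad p=\min\{1,8/(\epsilon^2N')\}.$$
The distribution $(F^++\epsilon\delta_0)/(1+\epsilon)$ is stochastically smaller than $F'$. By Lemma 1(a) and (c),
$$N'K(F^*)\le c_{\epsilon/(1+\epsilon)}^{-1}N'K(F')+8Ik_1/\epsilon^2,$$
where $c_{\epsilon/(1+\epsilon)}$ is the constant of Lemma 1(c). Since $J_k<(1-\eta)h$, for small $\epsilon$ and large $\gamma$ we have
$$N'K(F^*)+IA^\circ\le(1-\eta/2)h.\tag{7.3}$$

Generate $N'$ independent ages from $F^*$ using uniform variables. The number of ages that are at least $j$ is then $B(\bar F^*_j)$, where $B(u)$ counts the uniforms not exceeding $u$. The process $B(u)/(N'u)$ is a reverse martingale with mean 1. If $p<1$, Kolmogorov's maximal inequality gives
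$$P\Big\{\inf_{p\le u\le1}\frac{B(u)}{N'u}<\frac1{1+\epsilon}\Big\}\le\frac{(1+\epsilon)^2}{\epsilon^2N'p}\le\frac12 .$$
For $j\le\min(k,k_1)$, either $\bar F_j^*=1$ or $\bar F_j^*\ge\max\{p,(1+\epsilon)\bar F'_j\}$. So with probability at least $\frac12$, the ordered new ages dominate the ordered young ages. If $p=1$, they always do.

The original power is therefore at most twice the power when the young ages are drawn independently from $F^*$. For that alternative, the log likelihood ratio has mean bounded by (7.3). Its variance is $O(k_1h)=o(h^2)$, by Lemma 1(d) and $E_g\log^2L<\infty$. As $k=O(h)$, (5.2) shows that the power tends to zero.

*Proof of* (b). Let $k=\kappa_\tau((1+\eta)h)$, which is at most $w$ for large $\gamma$. Apply Lemma 6 to the ages at time $\nu+k-1$. The statistics $\ell_t(\hat F)$ at times $t=\nu+jk-1$, $j\ge1$, use disjoint blocks of observations, and are independent of $\{T_M\ge\nu\}$. Hence
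$$P_{\boldsymbol\nu}\{T_M-\nu+1>jk\mid T_M\ge\nu\}\le e^{-jc_\eta h/k_1}.$$
Both assertions follow because $h/k_1\to\infty$.

*Proof of* (c). Give a single stream a lag $\tau_*$ chosen at random from $\tau_1,\ldots,\tau_N$. Let $\pi_k$ be the conditional probability of $\{\tau_*<k\}$ given its first $k-1$ observations from time $\nu$. By the chain rule,
$$J_k-J_{k-1}=NE\,\varphi(\pi_k),\qquad\varphi(u)=K((1-u)\delta_0+u\delta_1),\qquad J_0=0 .$$
The sequence $\pi_k$ is a submartingale, and $\varphi$ is convex and nondecreasing. So $J_k$ is convex in $k$, and $J_k/k$ is nondecreasing. It follows that
$$\kappa_\tau(ux)\le u\kappa_\tau(x)+1,\qquad u\ge1 .$$
Combine this with (a) and (b), and let $\eta\to0$.

*Proof of* (d). Let $D=N\Delta(h/N)$. By (5.1), any ages whose sum exceeds $uD$, with $u\ge1$, have $J>uh$. Let $t$ be the first time at which $A_t>uD$, let $k=t-\nu+1$, and put
$$p(u)=P_{\boldsymbol\nu}\{A_{T_M-1}>uD\mid T_M\ge\nu\}=P_{\boldsymbol\nu}\{T_M>t\mid T_M\ge\nu\}.$$
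By (4.2), $p(1+\eta)\to0$ uniformly in $\boldsymbol\nu$.

Let $u\ge4$. If $k\le w\sqrt u$, the ages capped at $w$ have sum greater than $\sqrt u\,D$. Lemma 6 then gives
$$p(u)\le e^{-c_1\sqrt u\,h/k_1}.$$
If $k>w\sqrt u$, apply Lemma 6 with a single nonzero age $w$, for which $J\ge2h$, on $\lfloor\sqrt u\rfloor$ disjoint blocks. This gives the same bound. Hence $\int_0^\infty p(u)\,du\le1+\eta+o(1)$ uniformly in $\boldsymbol\nu$, which proves (d). $\square$

## 8. Proof of Theorem 4

We perturb an exponential pattern by random signs, following the method of Ingster [10]. Choose $0<c<1$ so small that $k=\lfloor ch\rfloor$ satisfies $(E_0L^3)^k\le N^{1/4}$. Note that $r\le E_0L^3$. Fix $\epsilon>0$ with $\epsilon^2\le c/12$ and $(1+\epsilon)/(1-\epsilon)\le\sqrt r$. Define $u>0$ by
$$ku^2/2=(1-3\epsilon^2/4)h .$$
For large $\gamma$ we have $u^2\le3/c$, and so $u^2\epsilon^2\le\frac14$.

For $x\in\mathbb R^k$, let $F_x$ be the distribution on $\{0,\ldots,k\}$ with tails
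$$\bar F_j=x_j\{N(r-1)r^{j-1}\}^{-1/2},\qquad 1\le j\le k,$$
when it exists, and write $M_x=M_{F_x}$. For large $\gamma$ it exists at $x^0=(u,\ldots,u)$, and at $x_j=u(1+\epsilon\xi_j)$ for all signs $\xi_j=\pm1$.

By (2.2), $M_x-1=N^{-1/2}\sum_jx_jZ_j$ with orthonormal $Z_j$. Uniformly over $x$ with bounded coordinates, $M_x\ge\frac12$ for large $\gamma$, and
$$E_0|M_x-1|^3=O(N^{-3/2}k^3N^{1/4})=o(N^{-1}).$$
Taylor expansion and Hölder's inequality now give, uniformly,
$$NK(F_x)=\tfrac12\|x\|^2+o(1),\tag{8.1}$$
$$NE_0M_x\log M_{x^0}=\langle x,x^0\rangle-\tfrac12\|x^0\|^2+o(1),\qquad NE_0M_x\log^2M_{x^0}=O(k),\tag{8.2}$$
$$NE_0\frac{(M_x-M_{x^0})(M_{x'}-M_{x^0})}{M_{x^0}}=\langle x-x^0,x'-x^0\rangle+o(1).\tag{8.3}$$

Take $s$ and $\psi$ from Lemma 2. Draw the signs independently and uniformly, and then draw the ages at time $s+k-1$ independently from $F_x$. Let $\bar P$ be the resulting law of the observations at times $s,\ldots,s+k-1$. Let $Q$ be their law when $x=x^0$.

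By (8.2) and Chebyshev's inequality, under $\bar P$,
$$\log(dQ/dP_\infty)=ku^2/2+o_p(h).$$
By (8.3),
$$\bar E(d\bar P/dQ)\le[1+o(1)]\cosh^k(u^2\epsilon^2)\le[1+o(1)]e^{ku^4\epsilon^4/2}\le[1+o(1)]e^{\epsilon^2h/4}.$$
Markov's inequality therefore gives
$$\log(d\bar P/dP_\infty)\le(1-\epsilon^2/2)h+o_p(h).$$
By (5.2), $\bar E\psi\to0$.

On the other hand, $\sum_{j\le k}(N\bar F_j)^{-1}\to0$. By Chebyshev's inequality, all $k$ empirical tails of the ages are within a factor $1+o_p(1)$ of their means. In particular the age $k$ occurs, so that $\nu=s$, with probability tending to 1. Applying (8.1) to the empirical distribution,
$$J_k/h\to(1-3\epsilon^2/4)(1+\epsilon^2)>1+\epsilon^2/8$$
in probability. Take $\eta=\epsilon^2/8$. We can then select realizations of the ages for which $\nu=s$, $\kappa_\tau((1+\eta)h)\le k$ and $E_{\boldsymbol\nu}\psi\to0$. This proves the theorem. $\square$
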